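# Convergence of indefinite overlapping Schwarz preconditioners for elliptic optimal control problems with local controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan, Gong and Yan proposed a two level additive Schwarz preconditioner for elliptic optimal control whose local solvers are themselves control problems, and left its convergence open. We analyze it on convex polygons with generous overlap, for controls acting on the whole domain or on a subset. Let $\alpha$ be the regularization parameter and $h,H$ the mesh sizes. If $\alpha\gtrsim H^4$, GMRES converges at a uniform rate for every measurable control set. For smaller $\alpha$ we require a mesh resolution condition, a density condition on the control set, and that subdomain boundaries do not cross near the boundary of that set. The rate is then controlled by a single number, which is at most of order $(1+\log(H/\max\{h,\alpha^{1/4}\}))^{1/2}$ when the subdomain boundaries are transversal to the coarse edges. In an example the spectral condition number does grow like $(\log(1/\alpha))^{1/2}$. Finally, we prove that diagonal weights around the same local solvers remove the logarithm, together with the crossing and transversality conditions.

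**Key words.** Overlapping Schwarz method, elliptic optimal control, local control, indefinite preconditioner, GMRES.

## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be a convex polygon and $\Omega_0\subseteq\Omega$ a set of positive measure. For $f,y_d\in L^2(\Omega)$ and $\alpha>0$, we are concerned with the problem

$$\min_{u\in L^2(\Omega_0)}\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega_0)}^2\tag{1}$$

subject to

$$-\Delta y=f+1_{\Omega_0}u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega.\tag{2}$$

After elimination of the control, the state and the adjoint state $y,p\in H_0^1(\Omega)$ solve

$$-\Delta y=f-\alpha^{-1}1_{\Omega_0}p,\qquad-\Delta p=y-y_d.\tag{3}$$

Tan, Gong and Yan [13] constructed two overlapping Schwarz preconditioners for the finite element discretization of (3). Their main result [13, Theorem 4.6] bounds the condition number obtained with the positive definite one, $P_{\rm SPD}$, uniformly in $\alpha$, $h$ and $H$. It requires $\Omega_0=\Omega$. The indefinite one, $P_{\rm SI}$ (see also [11]), needs far fewer iterations in their experiments. It is also defined for local controls, which arise in semismooth Newton methods [8]. For $P_{\rm SI}$ only nonsingularity was proved.

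Other results on domain decomposition do not settle this question. The theory of Cai and Widlund [5] needs a coarse mesh that is fine relative to the lower order coefficients. Gong, Kwok and Tan [6] proved $\alpha$-robust convergence of the alternating method with two subdomains, and Liu and Zhang [9] analyzed a BDDC method with sufficiently small subdomains. Both papers assume $\Omega_0=\Omega$. Antil, Kirk and Rakhimov [1] constructed BDDC preconditioners for problems with active sets and left the GMRES theory open. Among block preconditioners, those of [12, 16] are $\alpha$-robust for $\Omega_0=\Omega$, and [10] treats limited observation with $H^2$-conforming elements. The bounds of [7] are uniform in the control set but depend on $\alpha$. We know of no earlier convergence estimate for $P_{\rm SI}$ with local controls that is uniform in $\alpha$.

We prove three results, all for generous overlap (Assumption 2.1).

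1. Under a resolution and density condition on $\Omega_0$ (Assumption 2.2) and a condition on the crossings of subdomain boundaries (Assumption 2.3), the spectrum obtained with $P_{\rm SI}$ lies in an annular sector with radii of order $1$ and $\Lambda$, where $\Lambda$ is defined in (18). In a suitable norm, GMRES reduces the residual by a factor $\tau\le1/2$ in $O(\Lambda^\gamma\log(\Lambda/\tau))$ steps, with a constant $\gamma$. The same rate holds for Euclidean GMRES (Theorem 4.8). If $\Omega_0=\Omega$ or $\alpha\gtrsim H^4$, both conditions hold automatically and $\Lambda=O(1)$.

2. For smaller $\alpha$, an additional transversality condition (Assumption 2.4) gives $\Lambda^2\lesssim1+\log(H/\max\{h,\alpha^{1/4}\})$. The iteration bound is then polylogarithmic in $H/h$, uniformly in $\alpha$ (Theorem 5.1). For the sets $\Omega$ and $\Omega_0$ used in the experiments of [13], with square subdomains and fine enough meshes, the spectral condition number is of exact order $(\log(1/\alpha))^{1/2}$ (Theorem 5.2). Thus the literal analogue of [13, Theorem 4.6] fails for $P_{\rm SI}$ with local controls.

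3. A weighted preconditioner $P_{\rm W}$, with the same local and coarse matrices, has a GMRES rate independent of $\alpha$, $h$ and $H$ under Assumptions 2.1 and 2.2 alone (Theorem 6.1). Its weights do not depend on $\alpha$ or $\Omega_0$.

Unlike [13, Theorem 4.6], these results use the convexity of $\Omega$. We do not compute $\gamma$, and our lower bound concerns the spectrum, not iteration counts.

The main step is a resolvent estimate on the negative real axis. It starts from the energy identity used for nonsingularity in [13, Lemma 5.2]. Our norms build on the nonstandard norms of [10, 12, 16], to which we add the cost of extending a function from each subdomain boundary. The passage from resolvent bounds to GMRES by a contour integral is classical [15]. Weights on both sides of a local solver appear in [4] and in the SORAS method [2].

Section 2 describes the discretization and the assumptions, and Section 3 defines the preconditioners. Sections 4, 5 and 6 contain the three results in turn.

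We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and $|\cdot|_1$ for the $H^1$ seminorm. A set in a subscript restricts the domain of integration. The constants $C,\gamma$ and those hidden in $\lesssim$, $\simeq$ and $O(\cdot)$ depend only on $\Omega$, the mesh regularity and the number $\kappa$ below.

## 2. The discretization and the assumptions on the decomposition

Let $\mathcal T_h$ be a refinement of a triangulation $\mathcal T_H$, both shape-regular and quasi-uniform. Let $V_0\subset V_h\subset H_0^1(\Omega)$ be the coarse and fine spaces of continuous piecewise linear functions, and let $Z_h=V_h\times V_h$. Put

$$a(v,\phi)=(\nabla v,\nabla\phi),\qquad c(v,\phi)=\alpha^{-1}(v,\phi)_{\Omega_0},\qquad\|v\|_c^2=c(v,v),$$

and, for $z=(y,p)$,

$$k(z,(\phi,\psi))=(y,\phi)-a(p,\phi)+a(y,\psi)+c(p,\psi),\qquad|z|^2=k(z,z)=\|y\|^2+\|p\|_c^2.$$

The discrete solution $z_h\in Z_h$ satisfies

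$$k(z_h,(\phi,\psi))=(y_d,\phi)+(f,\psi)\qquad\forall(\phi,\psi)\in Z_h.\tag{4}$$

This is the system of [13] with the sign of the second equation reversed, which does not change the preconditioned operators.

Fix $\kappa\in(0,1]$. Let $B(x,r)$ be the intersection of $\Omega$ with the open disc of center $x$ and radius $r$. The following assumption is in force throughout.

**Assumption 2.1.** *Each subdomain $\hat\Omega_i$, $1\le i\le N$, is the interior of a union of closed fine elements and has diameter at most $H/\kappa$. A disc of radius $H$ meets at most $1/\kappa$ subdomains. Each $B(x,\kappa H)$, $x\in\Omega$, lies in some subdomain.*

Let $V_i\subset V_h$ be spanned by the nodal functions of the nodes in $\hat\Omega_i$, and let $Z_i=V_i\times V_i$ for $i\ge0$. Sums over $i$ or $j$ run from $1$ to $N$ unless indicated otherwise.

We call $\alpha$ *small* if $\alpha<\kappa H^4$. The next two assumptions are void when $\alpha$ is not small.

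**Assumption 2.2.** *If $\alpha$ is small, then*

(a) *$\Omega_0$ is a union of fine elements, or $\alpha\ge\kappa h^4$;*

(b) *$\operatorname{meas}(\Omega_0\cap B(x,H))\ge\kappa H^2$ for all $x\in\Omega_0$.*

**Assumption 2.3.** *If $\alpha$ is small, then each $B=B(x,\kappa H)$, $x\in\Omega$, has one of the following properties: $B\subset\Omega_0$; $B\cap\Omega_0=\emptyset$; any two of the sets $\hat\Omega_i\cap B$ are nested or disjoint.*

Condition 2.2(b) holds for every fixed Lipschitz domain, and uniformly for all unions of coarse elements. For Assumption 2.3, suppose that the subdomains are unions of cells of a shape-regular partition with cell size comparable to $H$. It then suffices that the vertices of this partition have distance $\gtrsim H$ from $\Omega\cap\partial\Omega_0$, because a small disc away from the vertices meets at most two cells.

The last assumption is used only in Section 5. Let $\mathcal E$ be the union of the coarse edges and $\Gamma_i=\Omega\cap\partial\hat\Omega_i$.

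**Assumption 2.4.** *The closure of each $\hat\Omega_i$ contains a set $S_i$ of points, at least $\kappa H$ apart, such that on $\hat\Omega_i$*

$$\rho_i(x):=\min\{H,\operatorname{dist}(x,S_i)\}\le\kappa^{-1}\big(\operatorname{dist}(x,\Gamma_i)+\operatorname{dist}(x,\mathcal E)+h\big).$$

**Example 2.5.** Divide $\Omega=(0,1)^2$ into squares of side $H$, cut each by a diagonal, and refine uniformly at least once. Let the subdomains be these squares enlarged by $H/2$ on each side, within $\Omega$. Let $\Omega_0$ be any union of coarse squares. All four assumptions hold with an absolute $\kappa$. Indeed, the subdomains are unions of cells of the grid shifted by $(H/2,H/2)$, and $\Gamma_i$ meets $\mathcal E$ only in points of $(H/2)\mathbb Z^2$, at angles of at least $\pi/4$.

Choose a maximal $\kappa H/8$-separated set $\{x_l\}\subset\Omega$. Put $B_l=B(x_l,\kappa H)$ and choose $i(l)$ with $B_l\subset\hat\Omega_{i(l)}$. Let $\{\chi_l\}$ be a smooth partition of unity on $\bar\Omega$, with $\chi_l$ supported within distance $\kappa H/4$ of $x_l$. Let $\tilde\chi_l$ be supported within distance $\kappa H/2$ of $x_l$ and equal $1$ on the support of $\chi_l$. These functions can be chosen to satisfy

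$$|D^n\chi|\lesssim H^{-n},\qquad n=0,1,2.\tag{5}$$

We write $\chi\circ v=I_h(\chi v)$, where $I_h$ is the nodal interpolant.

## 3. Definition of the two preconditioners

### 3.1. The exact local solvers

For $z=(y,p)\in Z_h$ and $i\ge0$, define $T_iz=z_i=(y_i,p_i)\in Z_i$ by $k(z_i,v)=k(z,v)$ for all $v\in Z_i$. That is, for $\phi,\psi\in V_i$,

$$\begin{aligned}(y_i,\phi)-a(p_i,\phi)&=(y,\phi)-a(p,\phi),\\ a(y_i,\psi)+c(p_i,\psi)&=g(\psi):=a(y,\psi)+c(p,\psi).\end{aligned}\tag{6}$$

These problems are uniquely solvable, since zero data give $|z_i|=0$ and then $p_i=0$. We set $T_{\rm loc}=\sum_iT_i$ and $T=T_0+T_{\rm loc}$.

Let $K$ be the matrix of (4), $R_i^T$ the matrix of the inclusion $Z_i\subset Z_h$, and $K_i=R_iKR_i^T$. Then $T$ has the matrix $P_{\rm SI}K$, where

$$P_{\rm SI}=\sum_{i\ge0}R_i^TK_i^{-1}R_i.$$

### 3.2. The weighted local solvers

Let $\theta_1,\dots,\theta_N\in C^2(\bar\Omega)$ satisfy (5), $\sum_i\theta_i^2=1$, and $\theta_i=0$ on $\Omega\setminus\hat\Omega_i$. Such functions are obtained by normalizing $\sum_{i(l)=i}\chi_l$. Let $\Theta_i$ be the diagonal matrix of the nodal values of $\theta_i$, acting on both components. We define

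$$P_{\rm W}=R_0^TK_0^{-1}R_0+\sum_iR_i^T\Theta_iK_i^{-1}\Theta_iR_i.$$

## 4. The convergence of GMRES with the preconditioner $P_{\rm SI}$

### 4.1. Auxiliary estimates

This subsection uses only Assumptions 2.1 and 2.2. Put $\varepsilon=\alpha^{1/4}$ and

$$\|v\|_\sigma^2=\sigma^{-4}\|v\|^2+\sigma^{-2}|v|_1^2,\qquad\|v\|_*=\sup_{0\ne\phi\in V_h}\frac{a(v,\phi)}{H^2\|\phi\|_H}.$$

Note that $\|v\|_c\le\|v\|_\varepsilon$, and that $\|v\|_c\lesssim\|v\|_H$ if $\alpha$ is not small.

Define $A_i:V_h\to V_i$ by $(A_iv,\phi)=a(v,\phi)$ for $\phi\in V_i$, and $A:V_h\to V_h$ likewise. By $A_i^{-1}$ we mean the inverse on $V_i$. Let $P_i$ and $P_i^\sigma$ be the orthogonal projections onto $V_i$ for $|\cdot|_1$ and $\|\cdot\|_\sigma$.

We use the standard inverse inequalities, the $H^2$ regularity of the Dirichlet problem on $\Omega$, and the Aubin–Nitsche estimate $\|v-P_0v\|\lesssim H|v-P_0v|_1$ (see [3]). For $i\ge1$, Friedrichs' inequality gives $\|q\|\lesssim H|q|_1$ on $V_i$, and hence $\|P_iv\|_H\lesssim\|A_iv\|$. The relation $a(v-P_i^\sigma v,\phi)=-\sigma^{-2}(v-P_i^\sigma v,\phi)$, $\phi\in V_i$, gives

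$$\|P_i^\sigma v\|_\sigma\le\|A_iv\|+\sigma^{-2}\|v\|,\qquad\|A_i(v-P_i^\sigma v)\|+\|P_i^\sigma v\|_\sigma\le2\|v\|_{\sigma,\hat\Omega_i}.\tag{7}$$

Similarly, $\|v\|_\sigma\le\|Av\|+\sigma^{-2}\|v\|$.

**Lemma 4.1.** *Let $\chi$ satisfy (5), and let $\omega$ be the union of the fine elements on which $\chi\not\equiv0$. For $v,\phi\in V_h$ and $\sigma\le H$, we have $\|\chi\circ v\|\lesssim\|v\|_\omega$, $\|\chi\circ v\|_\sigma\lesssim\|v\|_{\sigma,\omega}$, and*

$$|a(\chi\circ v,\phi)-a(v,\chi\circ\phi)|\lesssim\|v\|_{H,\omega}\|\phi\|_\omega,\tag{8}$$

$$\|A_i(\chi\circ v)\|\lesssim\|A_jv\|_\omega+\|v\|_{H,\omega}\quad\text{if }\chi\circ V_i\subset V_j,\tag{9}$$

$$\|\chi\circ v\|_c\lesssim\|v\|_{c,\omega}+\|v\|_{H,\omega}.\tag{10}$$

*Estimate (9) also holds with $A$ on both sides. If $\chi=0$ on $\Omega_0$, the term $\|v\|_{c,\omega}$ in (10) can be omitted. If $\chi=0$ on $\Omega\setminus\Omega_0$, the left side of (10) can be replaced by $\varepsilon^{-2}\|\chi\circ v\|$.*

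*Proof.* On a fine element $\tau$ we have $|\chi v|_{H^2(\tau)}\lesssim\|v\|_{H,\tau}$. Hence

$$\|\chi v-\chi\circ v\|+h|\chi v-\chi\circ v|_1\lesssim h^2\|v\|_{H,\omega}\lesssim(h/H)\|v\|_\omega.\tag{11}$$

This gives the first two bounds. Integration by parts shows that

$$a(\chi v,\phi)-a(v,\chi\phi)=-(2\nabla\chi\cdot\nabla v+v\Delta\chi,\phi).$$

By (11), interpolating the two products changes the left side by at most $Ch\|v\|_{H,\omega}|\phi|_{1,\omega}+CH^{-1}|v|_{1,\omega}\|\phi\|_\omega$. This proves (8), and (9) follows.

If $\Omega_0$ is a union of fine elements, all versions of (10) follow from $\|\chi\circ v\|_\tau\lesssim\max_\tau|\chi|\,\|v\|_\tau$. Otherwise $\alpha\ge\kappa h^4$, and they follow from (11). □

**Lemma 4.2.** *For $v\in V_h$, $v_0\in V_0$, $t\ge0$ and $\sigma\le H$,*

$$\|v\|_*\le\min\{\|Av\|,\|v\|_H\},\qquad\|v_0\|_*\lesssim\|A_0v_0\|,\tag{12}$$

$$\|v\|+\|A_0v\|+\|v-P_0v\|_H+\Big(\sum_i\|P_iv\|_H^2\Big)^{1/2}\lesssim\|v\|_*,\tag{13}$$

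$$\Big\|\Big(t+\sum_{i\ge0}P_i\Big)^{-1}v\Big\|_*\lesssim\frac{\|v\|_*}{1+t},\qquad\Big\|\Big(t+\sum_iP_i^\sigma\Big)^{-1}v\Big\|_\sigma\lesssim\frac{\|v\|_\sigma}{1+t}.\tag{14}$$

*Proof.* The first part of (12) is immediate. The second follows from $a(v_0,\phi)=(A_0v_0,P_0\phi)$ and $\|P_0\phi\|\lesssim H^2\|\phi\|_H$. For the last three terms of (13), test the definition of $\|v\|_*$ with $A_0v$, $v-P_0v$ and $\sum_iP_iv$. The first term is then bounded because $\|P_0v\|\lesssim\|A_0v\|$.

The decompositions $v=P_0v+\sum_l\chi_l\circ(v-P_0v)$ and $v=\sum_l\chi_l\circ v$ are stable in $|\cdot|_1$ and $\|\cdot\|_\sigma$, respectively. By the usual Schwarz argument [14, Chapter 2], $P=\sum_{i\ge0}P_i$ and $\sum_iP_i^\sigma$ are self-adjoint and uniformly positive in the corresponding inner products. This gives the second part of (14).

If $(t+P)u=\phi$, then $(1+t)|u|_1\lesssim|\phi|_1$ and

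$$(1+t)u=\phi+(u-P_0u)-(P-P_0)u.$$

Since $\|(P-P_0)u\|\lesssim H|u|_1$, we obtain $(1+t)\|u\|_H\lesssim\|\phi\|_H$. The first part of (14) follows by duality, as $P$ is self-adjoint for $a$. □

Let $U$ be the set of points of $\Omega$ within distance $C_1H$ of $\Omega_0$, where $C_1$ is a fixed, sufficiently large constant. On $V_0$ we put $\|v\|_S^2=\|A_0v\|^2+\|v\|_c^2$.

**Lemma 4.3.** *Let $q\in V_h$. If $\alpha$ is small, then*

$$\|q\|_{H,U}\lesssim\|q\|_*+\|q\|_c.\tag{15}$$

*For every $\alpha$ there is $q_0\in V_0$, vanishing on $\Omega_0$ if $\alpha$ is small, such that*

$$\|q-q_0\|_H+\|q_0\|_S+\Big(\sum_i\|P_iq_0\|_c^2\Big)^{1/2}\lesssim\|q\|_*+\|q\|_c.\tag{16}$$

*Proof.* If $\alpha$ is not small, take $q_0=P_0q$ and use Lemma 4.2.

Let $\alpha$ be small, and let $\bar q\in H^2(\Omega)\cap H_0^1(\Omega)$ solve $-\Delta\bar q=A_0q$. Its coarse Galerkin approximation is $P_0q$. By (13), $\|q-\bar q\|_H+|\bar q|_{H^2(\Omega)}\lesssim\|q\|_*$.

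For $x\in\Omega_0$ the set $B=B(x,2C_1H)$ is convex. Poincaré's inequality therefore provides an affine function $\pi$ with $\|\bar q-\pi\|_{H,B}\lesssim|\bar q|_{H^2(B)}$. The part of the disc on which $|\pi|$ is below $\delta$ times its maximum has area $O(\delta H^2)$. Thus Assumption 2.2(b) implies $\|\pi\|_{H,B}\lesssim H^{-2}\|\pi\|_{\Omega_0\cap B}$. As $H^{-2}\le\alpha^{-1/2}$,

$$\|q\|_{H,B}\lesssim\|q-\bar q\|_{H,B}+|\bar q|_{H^2(B)}+\|q\|_{c,B}.$$

Summing the squares over a maximal $H$-separated subset of $\Omega_0$ gives (15).

Obtain $q_0$ from $P_0q$ by setting to zero its values at the vertices of every coarse element that meets a subdomain meeting $\Omega_0$. Then $\|P_0q-q_0\|_H\lesssim H^{-2}\|P_0q\|_U$, and $\|q_0\|_c=\|P_iq_0\|_c=0$ for all $i\ge1$. Now (16) follows from (12), (13) and (15). □

### 4.2. Norms adapted to the local problems

For the rest of this section we also impose Assumption 2.3. We divide the indices $l$ into three classes. If $\alpha$ is small, let $\mathcal I=\{l:B_l\subset\Omega_0\}$ and $\mathcal O=\{l:B_l\cap\Omega_0=\emptyset\}$, and let $\mathcal N$ contain the others. If $\alpha$ is not small, all indices belong to $\mathcal O$. Put $\sigma_l=\varepsilon$ on $\mathcal I$ and $\sigma_l=H$ on $\mathcal O$. Let $\omega_l$ be the set $\omega$ of Lemma 4.1 for $\chi_l$.

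For $v\in V_h$, $q\in V_i$ and $i\ge1$, define

$$d_i(v,q)^2=\|A_i(v-q)\|^2+\|q\|_c^2,\qquad e_i(v)=\min_{q\in V_i}d_i(v,q),$$

and

$$\nu(v)^2=\|v\|_c^2+\sum_ie_i(v)^2+\sum_{l\in\mathcal I}\|\chi_l\circ v\|_\varepsilon^2.$$

We use the Hilbert norms

$$\begin{aligned}\|v\|_Q^2&=\|v\|_*^2+\nu(v)^2,&\|v\|_L^2&=\|v\|_H^2+\nu(v)^2,\\ \|y\|_Y^2&=\|y\|^2+\sup_{0\ne q\in V_h}\frac{a(y,q)^2}{\|q\|_Q^2},\qquad&\|(y,p)\|_X^2&=\|y\|_Y^2+\|p\|_Q^2,\end{aligned}\tag{17}$$

and the number $\Lambda\ge1$ given by

$$\Lambda^2=1+\max_{0\ne v\in V_0}\frac{\sum_ie_i(v)^2}{\|v\|_S^2}.\tag{18}$$

We record some direct consequences.

- The form $k$ is uniformly bounded in the $X$ norm, and $\|v\|_Q\le\|v\|_L$.
- We have $\|y\|_Y\lesssim H^2\|y\|_H$, so $\|y\|_Y\lesssim\|y\|$ on $V_0$.
- Since $e_i(q_0)\le\|P_iq_0\|_c$, the function in Lemma 4.3 satisfies $\|q-q_0\|_L\lesssim\|q\|_Q$.
- The value $e_i(v)$ depends only on $v|_{\hat\Omega_i}$. Hence $\|\sum v_j\|_L^2\lesssim\sum\|v_j\|_L^2$ if the $v_j$ are supported within distance $O(H)$ of distinct subdomains, or of distinct sets $B_l$.

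Each subdomain and each $B_l$ has boundedly many neighbours. We therefore square and sum local estimates without further comment.

Two local facts are used repeatedly. First, for $l\in\mathcal I\cup\mathcal O$ and $\sigma=\sigma_l$,

$$d_i(\tilde\chi_l\circ v,\ \tilde\chi_l\circ P_i^\sigma v)+\|\tilde\chi_l\circ v\|_L\lesssim\|v\|_\sigma.\tag{19}$$

Indeed, Lemma 4.1 gives $\|\tilde\chi_l\circ v'\|_c\lesssim\|v'\|_\sigma$ for all $v'\in V_h$. Together with (7) and (9), this bounds $d_i$, and hence $e_i(\tilde\chi_l\circ v)$. The last sum in $\nu(\tilde\chi_l\circ v)^2$ vanishes if $l\in\mathcal O$, and is $O(\|v\|_\varepsilon^2)$ if $l\in\mathcal I$.

Second, fix $l$ and write $G_i=\hat\Omega_i\cap B_l$. For $q\in V_j$, the function $\chi_l\circ q$ has nonzero nodal values only in $G_j$. Therefore

$$\chi_l\circ q\in V_i\ \text{ if }G_j\subset G_i,\qquad\chi_l\circ q=0\text{ on }\hat\Omega_i\ \text{ if }G_j\cap G_i=\emptyset.\tag{20}$$

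The same holds for $q\in V_h$, with $B_l$ in place of $G_j$.

**Lemma 4.4.** *For $v\in V_h$, $v_0\in V_0$ and $q_j\in V_j$ $(1\le j\le N)$,*

$$\|v\|_Q\lesssim\|Av\|+\|v\|_c,\tag{21}$$

$$\sum_{l\in\mathcal I}\|\chi_l\circ v_0\|_\varepsilon^2\lesssim\|v_0\|_c^2,\qquad\|v_0\|_Q\lesssim\Lambda\|v_0\|_S,\tag{22}$$

$$\sum_j\|q_j\|_L^2\lesssim\|v\|_Q^2+\sum_jd_j(v,q_j)^2,\tag{23}$$

$$\sum_l\|\chi_l\circ v\|_L^2\lesssim\|v\|_L^2.\tag{24}$$

*Proof.* For (21), use (12) and $e_i(v)\le\|Av\|_{\hat\Omega_i}$. For $l\in\mathcal I$, Lemma 4.1 gives

$$\|\chi_l\circ v\|_\varepsilon\le\|A(\chi_l\circ v)\|+\varepsilon^{-2}\|\chi_l\circ v\|\lesssim\|Av\|_{\omega_l}+\|v\|_{c,\omega_l}+\|v\|_{H,\omega_l},$$

and these terms are summed by (15).

If $l\in\mathcal I$, a coarse element $\tau$ meeting the support of $\chi_l$ has a part of area $\gtrsim H^2$ in $B_l\subset\Omega_0$. Since $v_0$ is affine on $\tau$ and $\varepsilon\le H$, we get $\|v_0\|_{\varepsilon,\tau}\lesssim\|v_0\|_{c,\tau}$. With (12) and (18), this proves (22).

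We turn to (23), and write $d_j=d_j(v,q_j)$. We have $\|q_j\|_c\le d_j$ and $\|q_j\|_H\lesssim\|P_jv\|_H+d_j$, which is summed by (13). For $l\in\mathcal I$, (7) and Lemma 4.1 give

$$\|P_j^\varepsilon(\chi_l\circ v)-\chi_l\circ q_j\|_\varepsilon\lesssim d_j+\|q_j\|_H+\|v\|_{H,\omega_l}+\|v\|_{c,\omega_l}.\tag{25}$$

The left side vanishes unless $\hat\Omega_j$ meets $B_l$. With (15), this bounds the terms $\|\chi_l\circ q_j\|_\varepsilon$.

It remains to bound $e_i(q_j)\le\sum_le_i(\chi_l\circ q_j)$. For $l\in\mathcal I\cup\mathcal O$, (19) gives $e_i(\chi_l\circ q_j)\lesssim\|\chi_l\circ q_j\|_{\sigma_l}$, which has just been estimated. For $l\in\mathcal N$, Assumption 2.3 leaves three cases, in which we use (20).

(i) If $G_i\cap G_j=\emptyset$, then $e_i(\chi_l\circ q_j)=0$.

(ii) If $G_j\subset G_i$, then $\chi_l\circ q_j\in V_i$ and $e_i(\chi_l\circ q_j)\le\|\chi_l\circ q_j\|_c\lesssim d_j+\|q_j\|_H$.

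(iii) If $G_i\subset G_j$, then $\chi_l\circ\phi\in V_i\cap V_j$ for $\phi\in V_i$. Hence

$$a(q_j-q_i,\chi_l\circ\phi)=\big(A_i(v-q_i)-A_j(v-q_j),\chi_l\circ\phi\big).$$

By (8) and (10), $e_i(\chi_l\circ q_j)\le d_i(\chi_l\circ q_j,\chi_l\circ q_i)\lesssim d_i+d_j+\|q_i\|_H+\|q_j\|_H$.

This proves (23).

Finally, let $r_i$ be the minimizer in $e_i(v)$. Then

$$e_i(\chi_l\circ v)\le d_i(\chi_l\circ v,\chi_l\circ r_i)\lesssim e_i(v)+\|r_i\|_H+\|v\|_{H,\omega_l},$$

and $\sum_i\|r_i\|_H^2\lesssim\|v\|_Q^2$ by (23). The other terms in (24) are bounded by Lemma 4.1, since nodal multiplications commute. □

The next lemma takes the place of the stable decomposition in the positive definite theory.

**Lemma 4.5.** *For $v\in V_h$ and $t\ge0$ there are $u\in V_h$ and $q_i\in V_i$ $(1\le i\le N)$ such that*

$$tu+\sum_iq_i=v,\qquad\|u\|_L^2+\sum_id_i(u,q_i)^2\lesssim(1+t)^{-2}\|v\|_L^2.$$

*Proof.* We decompose each $w=\chi_l\circ v$ into functions whose nonzero nodal values lie in $B_l$, and add the results.

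Let $l\in\mathcal I\cup\mathcal O$ and $\sigma=\sigma_l$. Put

$$\hat u=\Big(t+\sum_iP_i^\sigma\Big)^{-1}w,\qquad u=\tilde\chi_l\circ\hat u,\qquad q_i=\tilde\chi_l\circ P_i^\sigma\hat u.$$

Then $tu+\sum_iq_i=\tilde\chi_l\circ w=w$. By (14) and (19), $\|u\|_L+d_i(u,q_i)\lesssim\|w\|_\sigma/(1+t)$. The squares of these norms $\|w\|_\sigma$ sum to $O(\|v\|_L^2)$.

Let $l\in\mathcal N$. The distinct nonempty sets among the $G_i$ form a tree under inclusion, of bounded size and with root $B_l$. For the root put $r_G=w$. For any other vertex $G$, choose $j$ with $G_j=G$ and put $r_G=\chi_l\circ r_j$, where $r_j$ is the minimizer in $e_j(v)$. By (9) and (20),

$$\|A_i(w-r_G)\|\lesssim e_j(v)+\|v-r_j\|_{H,\omega_l}\qquad\text{if }G_i\subset G.\tag{26}$$

For the root the left side is zero. Define

$$w_G=r_G-\sum_{G'\text{ child of }G}r_{G'},\qquad n_G=\#\{i:G\subset G_i\}\ge1,$$

$$u=\sum_G\frac{w_G}{t+n_G},\qquad q_i=\sum_{G\subset G_i}\frac{w_G}{t+n_G}.$$

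Then $q_i\in V_i$ by (20), and $tu+\sum_iq_i=\sum_Gw_G=w$.

The difference $u-q_i$ contains only vertices $G\not\subset G_i$. If $G\cap G_i=\emptyset$, then $A_iw_G=0$. Otherwise $G_i$ lies in exactly one child $G'$ of $G$ and is disjoint from the other children. In that case

$$A_iw_G=A_i(w-r_{G'})-A_i(w-r_G).$$

Thus $(1+t)(\|u\|_L+d_i(u,q_i))$ is bounded, up to a constant, by the norms $\|r_G\|_L$ and the right sides of (26). By (23), $\sum_j\|r_j\|_L^2\lesssim\|v\|_L^2$. Applying (24) to $v$ and to the $r_j$, we see that the squares of these quantities sum over $l$ to $O(\|v\|_L^2)$. □

### 4.3. The resolvent and the GMRES residuals

**Lemma 4.6.** *For $z=(y,p)$ and $(y_0,p_0)=T_0z$,*

$$\|T_{\rm loc}z\|_X\lesssim\|z\|_X,\qquad\|y_0\|+\|p_0\|_S\lesssim\Lambda\|y\|_Y+\|p\|_Q.$$

*Proof.* Put $E=\sum_i|z_i|^2$. The first equation of (6) gives

$$d_i(p,p_i)\lesssim|z_i|+\|y\|_{\hat\Omega_i}.\tag{27}$$

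Hence $\|\sum_ip_i\|_Q\lesssim\|z\|_X+E^{1/2}$ by (23). For $q\in V_h$, let $r_i$ be the minimizer in $e_i(q)$. By (6) and (23),

$$a\Big(\sum_iy_i,q\Big)=\sum_i(y_i,A_i(q-r_i))+g\Big(\sum_ir_i\Big)-\sum_ic(p_i,r_i)\lesssim(\|z\|_X+E^{1/2})\|q\|_Q.$$

So $\|T_{\rm loc}z\|_X\lesssim\|z\|_X+E^{1/2}$. Since $E=k(z,T_{\rm loc}z)\lesssim\|z\|_X\|T_{\rm loc}z\|_X$, the first claim follows.

By (6) and (13), $\zeta=y_0-A_0p_0$ satisfies $\|\zeta\|\lesssim\|y\|+\|p\|_*$. Moreover,

$$(p_0,\psi)_S=g(\psi)-(\zeta,A_0\psi)\qquad\forall\psi\in V_0.\tag{28}$$

By (22), $|g(\psi)|\lesssim(\Lambda\|y\|_Y+\|p\|_c)\|\psi\|_S$. Taking $\psi=p_0$ gives the second claim. □

The constant in the following estimate does not involve $\Lambda$.

**Lemma 4.7.** *Let $t\ge0$, $s=1+t$ and $(t+T)z=b$, where $z=(y,p)$ and $b=(b_y,b_p)$. Then*

$$s\|y\|_Y+\|p\|_Q\lesssim F:=\|b_y\|_Y+s^{-1}\|b_p\|_Q.$$

*Proof.* Put $E=\sum_{i\ge0}|z_i|^2=k(z,Tz)$ and $M=F+E^{1/2}$. We first bound the left side by $CM$, and then show that $M\lesssim F$. From $tz=b-Tz$ we have $t\|y\|\lesssim M$.

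*Step 1: the local adjoint states.* Let $w=p-A^{-1}y$. The first equation of (6) reads $p_i=P_iw+A_i^{-1}y_i$. Therefore

$$\Big(t+\sum_{i\ge0}P_i\Big)w=b_p-tA^{-1}y-\sum_{i\ge0}A_i^{-1}y_i.$$

By (12) and $\|A_i^{-1}y_i\|_H\lesssim\|y_i\|$ for $i\ge1$, the right side is $O(sM)$ in $\|\cdot\|_*$. Now (14) and (13) give

$$\|w\|_*^2+\sum_i\|p_i\|_H^2\lesssim M^2.\tag{29}$$

We also have $|Tz|\lesssim M$, and hence $t\|p\|_c\lesssim sM$.

*Step 2: the functional $g$.* Let $q\in V_h$, and take $q_0$ from Lemma 4.3. Then

$$|g(q_0)|=|(y_0,A_0q_0)+c(p_0,q_0)|\lesssim M\|q\|_Q.$$

Decompose $q-q_0=tu+\sum_iq_i$ by Lemma 4.5. Using (6) and $ty+\sum_iy_i=b_y-y_0$, we find

$$g(q-q_0)=a(b_y-y_0,u)-\sum_i(y_i,A_i(u-q_i))+t\,c(p,u)+\sum_ic(p_i,q_i).$$

Each of the four terms is $O(M\|q-q_0\|_L)$. Hence $|g(q)|\lesssim M\|q\|_Q$.

*Step 3: the energy of $z$.* Put $\hat p=\sum_l\chi_l\circ p_{i(l)}$. By (10) and (29), $\|\hat p\|_c\lesssim M$. For $\phi\in V_h$, (6), (8) and (29) give

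$$(y,\phi)-a(p,\phi)=\sum_l\big[(y_{i(l)},\chi_l\circ\phi)-a(p_{i(l)},\chi_l\circ\phi)\big]=-a(\hat p,\phi)+O(M\|\phi\|).$$

Thus $v=p-\hat p$ satisfies $\|y-Av\|\lesssim M$. By Step 2 and (21),

$$\|Av\|^2+\|v\|_c^2=(Av-y,Av)+g(v)-c(\hat p,v)\lesssim M(\|Av\|+\|v\|_c).$$

It follows that $|z|\lesssim M$. Step 2 now gives $\|y\|_Y\lesssim M$, and (29) gives $\|p\|_*\lesssim M$.

*Step 4: the remaining terms of $\nu(p)$.* By (27), $\sum_ie_i(p)^2\le\sum_id_i(p,p_i)^2\lesssim M^2$. For $l\in\mathcal I$,

$$\Big(t+\sum_iP_i^\varepsilon\Big)(\chi_l\circ p)=\chi_l\circ(b_p-p_0)+\sum_i\big(P_i^\varepsilon(\chi_l\circ p)-\chi_l\circ p_i\big).$$

By (22), (25), (15) and (29), the squared $\varepsilon$-norms of the right sides sum to $O(s^2M^2)$. So (14) gives $\sum_{l\in\mathcal I}\|\chi_l\circ p\|_\varepsilon^2\lesssim M^2$. Altogether, $\|z\|_X\lesssim M$.

*Step 5: conclusion.* By Lemma 4.6,

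$$t\|y\|_Y\le\|b_y\|_Y+\|y_0\|_Y+\|T_{\rm loc}z\|_X\lesssim M.$$

Hence $s\|y\|_Y+\|p\|_Q\lesssim M$.

Let $\langle\cdot,\cdot\rangle$ be the symmetric form belonging to $|\cdot|$. Since $Tz=b-tz$,

$$E=k(z,Tz)=\langle z,Tz\rangle+a(y,b_p)-a(p,b_y).$$

The last two terms are $O(MF)$. If $t\le1$, then $\langle z,Tz\rangle\le|z||b|\lesssim MF$. If $t\ge1$, then $\langle z,Tz\rangle\le t^{-1}|b||Tz|\lesssim MF$. Thus $E\lesssim MF$, which implies $M\lesssim F$. □

We consider full GMRES with left preconditioning. For the $m$-th iterate $z^m$, let $r_m=T(z_h-z^m)$ be the preconditioned residual.

**Theorem 4.8.** *Under Assumptions 2.1–2.3 there are constants $C,\gamma$, independent of $\alpha$, $h$ and $H$, such that the spectrum of $P_{\rm SI}K$ lies in*

$$\mathcal D=\{\lambda\in\mathbb C:\ C^{-1}\le|\lambda|\le C\Lambda,\ |\arg\lambda|\le\pi-C^{-1}\}.$$

*With $\delta_m=\Lambda^3\exp(-m/(C\Lambda^\gamma))$, the following estimates hold.*

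(i) *GMRES in the $X$ inner product satisfies $\|r_m\|_X\lesssim\delta_m\|r_0\|_X$ for every initial guess.*

(ii) *GMRES in the Euclidean inner product, started from zero, satisfies $\|r_m\|\lesssim\delta_m(\|y_d\|+\|f\|)$.*

(iii) *For every initial guess, the relative residual of Euclidean GMRES is $O((h^{-2}+\alpha^{-1/2})\delta_m)$.*

*Proof.* Write $\|z\|_{(s)}^2=s^2\|y\|_Y^2+\|p\|_Q^2$, so that $\|z\|_X\le\|z\|_{(s)}\le s\|z\|_X$ for $s\ge1$. Lemma 4.7 says that $\|(t+T)^{-1}\|_{(s)}\lesssim1/s$ for $s=1+t$. By a Neumann series, the same bound holds for $(\lambda-T)^{-1}$ when $|\lambda+t|\le s/C$. Hence $\|(\lambda-T)^{-1}\|_X\lesssim1$ on all these discs. They cover a fixed disc about $0$ and a fixed sector about the negative axis.

Lemma 4.6 and (22) give $\|T\|_{(\Lambda)}\lesssim\Lambda$, so the same resolvent bound holds for $|\lambda|\ge C\Lambda$. For a suitable $C$, the resolvent is therefore uniformly bounded outside the interior of $\mathcal D$. Cauchy's formula gives, for every polynomial $\varphi$,

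$$\|\varphi(T)\|_X+\|T\varphi(T)\|_X\lesssim\Lambda^2\max_{\mathcal D}|\varphi|.\tag{30}$$

Let $\mathcal D'$ be defined as $\mathcal D$, with $2C$ in place of $C$, and put $R=2C\Lambda$. Let $\Phi$ map the exterior of $\mathcal D'$ conformally onto the exterior of the unit disc, fixing $\infty$. The function $\log|\Phi|$ is positive and harmonic. By comparison with $\log(|\lambda|/R)$, it is at least $\log2$ at $-2R$. Since $\operatorname{dist}(-t,\mathcal D')\gtrsim1+t$ for $t\ge0$, a Harnack chain of $O(1+\log\Lambda)$ discs joins $-2R$ to $0$. Thus $\log|\Phi(0)|\gtrsim\Lambda^{-\gamma}$.

Let $F_m$ be the Faber polynomial, that is, the polynomial part of $\Phi^m$ at infinity. The integral

$$\frac1{2\pi\mathrm i}\oint_{\partial\mathcal D'}\frac{\Phi(\mu)^m}{\mu-\lambda}\,d\mu$$

equals $F_m(\lambda)$ inside $\mathcal D'$ and $F_m(\lambda)-\Phi(\lambda)^m$ outside. On $\mathcal D\cup\{0\}$ its modulus is at most $C_2\Lambda$. Take $\varphi=F_m/F_m(0)$ if $|\Phi(0)|^m\ge2C_2\Lambda$, and $\varphi=1$ otherwise. In both cases $\varphi(0)=1$ and $\max_{\mathcal D}|\varphi|\lesssim\Lambda|\Phi(0)|^{-m}$. After enlarging $C$, the left side of (30) is $O(\delta_m)$. This proves (i).

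The Euclidean norm of the coefficient vector of $z$ is equivalent to $h^{-1}\|z\|$. Also, by (13), (21) and inverse inequalities,

$$\|z\|\lesssim\|z\|_X\lesssim(h^{-2}+\alpha^{-1/2})\|z\|.$$

This proves (iii). For a zero initial guess it gives $\|r_m\|\lesssim\|T\varphi(T)z_h\|_X\lesssim\delta_m\|z_h\|_X$.

It remains to bound $z_h=(y,p)$. By (4), $\|y-Ap\|\le\|y_d\|$ and

$$\|Ap\|^2+\|p\|_c^2=(f,p)-(y_d,Ap).$$

Hence $\|y\|+\|Ap\|+\|p\|_c\lesssim\|y_d\|+\|f\|$. Together with (21), (13) and $a(y,q)=(f,q)-c(p,q)$, this gives $\|z_h\|_X\lesssim\|y_d\|+\|f\|$, and (ii) follows. □

## 5. Upper and lower bounds for $\Lambda$

**Theorem 5.1.** *Let Assumptions 2.1 and 2.2 hold, and put $\eta=\max\{h,\alpha^{1/4}\}$.*

(i) *If $\alpha$ is not small, or if $\Omega_0=\Omega$, then $\Lambda\lesssim1$.*

(ii) *If $\alpha$ is small, then $\Lambda^2\lesssim H/\eta$.*

(iii) *If $\alpha$ is small and Assumption 2.4 holds, then $\Lambda^2\lesssim1+\log(H/\eta)$.*

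*Proof.* Let $v\in V_0$.

(i) If $\alpha$ is not small, then $e_i(v)\le\|P_iv\|_c\lesssim\|P_iv\|_H$, and Lemma 4.2 applies. If $\alpha$ is small and $\Omega_0=\Omega$, then $e_i(v)\lesssim\|v\|_{\varepsilon,\hat\Omega_i}$ by (7), and $\|v\|_\varepsilon\lesssim\|v\|_c$ by the coarse inverse inequality.

From now on $\alpha$ is small. If $\hat\Omega_i$ does not meet $\Omega_0$, then $e_i(v)=0$. For the other $i$, let $m_i$ be the essential supremum of $|\nabla v|+H^{-1}|v|$ on the convex hull of $\hat\Omega_i$. By scaling, (15) and (12), $\sum m_i^2\lesssim\|v\|_{H,U}^2\lesssim\|v\|_S^2$.

For $q\in V_i$ we claim that

$$e_i(v)\lesssim\|q\|_c+\sup_{0\ne\phi\in V_i}\frac{a(v-q,\phi)}{\|\phi\|+\eta|\phi|_1}.\tag{31}$$

To see this, let $q'\in V_i$ solve $(A_i+\varepsilon^{-2})q'=A_i(v-q)$. Test with $q'$ and use $\|q'\|+\eta|q'|_1\lesssim\varepsilon^2\|q'\|_\varepsilon$. This bounds $\|q'\|_\varepsilon$ by a multiple of the supremum. Since $d_i(v,q+q')\lesssim\|q\|_c+\|q'\|_\varepsilon$, the claim follows.

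(ii) Take $q=0$. Integration by parts on the coarse elements and the trace inequality give

$$|a(v,\phi)|\lesssim m_iH^{1/2}\|\phi\|_{L^2(\mathcal E)}\lesssim m_i(H/\eta)^{1/2}(\|\phi\|+\eta|\phi|_1).$$

(iii) We work on $\hat\Omega_i$ and may assume $m_i>0$. Write $\rho=\rho_i$ and $\ell=1+\log(H/\eta)$, so that $\int_{\hat\Omega_i}(\rho+\eta)^{-2}\lesssim\ell$.

We first subtract the values of $v$ on $S_i$. Let $\vartheta$ be a smooth function supported in the unit disc, with $\vartheta(0)=1$. For $x'\in S_i$ put $r_{x'}=\kappa|v(x')|/(4m_i)\le\kappa H/4$, and define

$$\bar v(x)=\sum_{r_{x'}\ge\eta}v(x')\,\vartheta\Big(\frac{x-x'}{r_{x'}}\Big),\qquad\tilde v=v-\bar v.$$

The summands have disjoint supports, on which $|v|\ge|v(x')|/2$. Also, $|\tilde v|\lesssim m_i\eta$ on $S_i$. Hence

$$|\tilde v|\lesssim|v|,\qquad|\nabla\tilde v|\lesssim m_i,\qquad|\tilde v|\lesssim m_i(\rho+\eta),\qquad|D^2\bar v|\lesssim m_i/(\rho+\eta).$$

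Let $\mathcal E'$ be the set of points of $\mathcal E$ in the closure of $\hat\Omega_i$ at which $\rho\ge2\eta/\kappa$. By Assumption 2.4, such a point has distance at least $\kappa(\rho+\eta)/3$ from $\Gamma_i$. Take a Whitney partition of unity whose supports have diameters comparable to a small multiple of $\rho+\eta$. Let $\xi$ be the sum of those members whose supports meet $\mathcal E'$. Then $\xi=1$ near $\mathcal E'$, $\xi=0$ on $\Gamma_i$, and $|D^n\xi|\lesssim(\rho+\eta)^{-n}$ for $n\le2$.

Put $q=I_h(\xi\tilde v)\in V_i$ and $w=v-\xi\tilde v$, so that $v-q=I_hw$. We have $|\nabla w|\lesssim m_i$, and $|D^2w|\lesssim m_i/(\rho+\eta)$ inside each coarse element. Therefore

$$\|w-I_hw\|+h|w-I_hw|_1\lesssim h^2m_i\ell^{1/2}.$$

As in the proof of (10), it follows that $\|q\|_c\lesssim\|v\|_{c,\hat\Omega_i}+m_i\ell^{1/2}$.

Let $\psi$ be the piecewise linear function of $\rho$ that equals $0$ for $\rho\le2\eta/\kappa$ and $1$ for $\rho\ge4\eta/\kappa$. Near $\mathcal E'$ the function $w=\bar v$ is smooth, so $\psi\nabla w$ has no jumps. Thus $\|\operatorname{div}(\psi\nabla w)\|\lesssim m_i\ell^{1/2}$, while $\|(1-\psi)\nabla w\|\lesssim m_i\eta$. For $\phi\in V_i$ we obtain

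$$\begin{aligned}a(v-q,\phi)&=a(I_hw-w,\phi)-(\operatorname{div}(\psi\nabla w),\phi)+((1-\psi)\nabla w,\nabla\phi)\\&\lesssim m_i\ell^{1/2}(\|\phi\|+\eta|\phi|_1).\end{aligned}$$

Now (31) completes the proof. □

We next show that the logarithm is present in the spectrum.

**Theorem 5.2.** *In Example 2.5 take $H=1/8$ and $\Omega_0=[1/4,3/4]^2$. There is $\alpha_0>0$ such that, for $\alpha\le\alpha_0$ and $h\le\alpha^{1/3}$, the eigenvalues $\lambda$ of $P_{\rm SI}K$ satisfy*

$$\frac{\max|\lambda|}{\min|\lambda|}\simeq\Lambda\simeq(\log(1/\alpha))^{1/2}.$$

*Proof.* The upper bounds follow from Theorems 4.8 and 5.1. We prove the lower bounds in three steps.

*Step 1: $\Lambda^2\gtrsim\log(1/\varepsilon)$.* Consider $\hat\Omega_i=(3/16,7/16)\times(7/16,11/16)$. Let $v\in V_0$ equal $1/8$ at the nodes $(1/8,j/8)$, $1\le j\le7$, and zero at the other nodes. Then $\|v\|_c=0$ and $\|v\|_S\simeq1$. Move the origin to $(1/4,7/16)$. On $\hat\Omega_i\subset\{x_2>0\}$ we now have $v=\max\{-x_1,0\}$, and the control acts where $x_1\ge0$.

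Let $\beta$ equal $\varepsilon^{-3}$ on the disc of radius $\varepsilon$ about $x^\circ=(2\varepsilon,2\varepsilon)$, and zero elsewhere. This disc lies in $\Omega_0$, and $\|\beta\|\simeq\alpha^{-1/2}$. Let $\phi\in H_0^1(\hat\Omega_i)$ solve $-\Delta\phi=\beta$, and let $\phi_h\in V_i$ be its Galerkin approximation. For $q\in V_i$ we have $a(v,\phi_h)=(A_i(v-q),\phi_h)+(\beta,q)$. Hence

$$|a(v,\phi_h)|\lesssim e_i(v)(\|\phi_h\|+1).\tag{32}$$

Outside the disc, the Green potential of $\beta$ in the half plane $\{x_2>0\}$ is

$$\Psi(x)=\frac1{4\varepsilon}\log\Big(1+\frac{8\varepsilon x_2}{|x-x^\circ|^2}\Big).$$

Inside the disc it is $O(1/\varepsilon)$. So $0\le\Psi\lesssim1/(\varepsilon+|x|)$, and $\Psi(0,x_2)\gtrsim1/x_2$ for $x_2\ge\varepsilon$. The maximum principle gives $|\phi-\Psi|\lesssim1$ on $\hat\Omega_i$.

Let $J=\hat\Omega_i\cap\{x_1=0\}$. The standard error estimates on a square and the trace inequality give

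$$\|\phi-\phi_h\|+\|\phi-\phi_h\|_{L^2(J)}\lesssim h^{3/2}\|\beta\|\lesssim1.$$

Thus $\|\phi_h\|^2\lesssim\log(1/\varepsilon)$, while $|a(v,\phi_h)|=|\int_J\phi_h|\gtrsim\log(1/\varepsilon)$ for small $\varepsilon$. Now (32) proves the claim.

*Step 2: $\max|\lambda|\gtrsim\Lambda$.* Equip $Z_0$, whose dimension $n$ is fixed, with the norm $(\|y\|^2+\|p\|_S^2)^{1/2}$. By (22) and Lemma 4.6, the inclusion $Z_0\to X$ and the map $T_0:X\to Z_0$ have norms $O(\Lambda)$. So $W=\Lambda^{-2}T_0T_{\rm loc}|_{Z_0}$ is uniformly bounded.

We compute its trace in an orthonormal basis of vectors $(y,0)$ and $(0,p)$. A vector $(y,0)$ has $X$ norm $O(1)$ and contributes $O(1/\Lambda)$. For $z=(0,p)$ we have $|z_i|^2=k(z,z_i)=-a(p,y_i)+c(p,p_i)$, and therefore

$$k(z_i,z)=-|z_i|^2+2c(p_i,p).$$

By (28), applied to $T_{\rm loc}z$ with $\psi=p$, this vector contributes $-\Lambda^{-2}\sum_i|z_i|^2+O(1/\Lambda)$. Here $|z_i|=d_i(p,p_i)\ge e_i(p)$. Including a maximizer of (18) in the basis, we obtain

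$$\operatorname{tr}W\le-1+O(1/\Lambda).$$

For $|\lambda|>\|T_{\rm loc}\|_X$, any zero of

$$\Xi(\lambda)=\det\big(I-T_0(\lambda-T_{\rm loc})^{-1}\big)\big|_{Z_0}$$

is an eigenvalue of $T$. Indeed, a null vector $z_0$ gives the eigenvector $(\lambda-T_{\rm loc})^{-1}z_0$. By the Neumann series, the operator in the determinant equals

$$I-\lambda^{-1}I-\Lambda^2\lambda^{-2}W+O(\Lambda^2|\lambda|^{-3})$$

for $|\lambda|\ge2\|T_{\rm loc}\|_X$.

Take any admissible sequence with $\alpha\to0$. Then $\Lambda\to\infty$ by Step 1. Along a subsequence, the matrices of $W$ converge to a matrix $W_\infty$ with trace at most $-1$. Moreover, $\Xi(\Lambda\mu)\to\det(I-\mu^{-2}W_\infty)$ locally uniformly for $\mu\ne0$. The limit has a zero with $|\mu|\ge n^{-1/2}$. By Hurwitz's theorem, $\max|\lambda|\ge\Lambda/(2\sqrt n)$ eventually along the subsequence. Since the sequence was arbitrary, this holds for all sufficiently small $\alpha$.

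*Step 3: $\min|\lambda|\le4$.* An interior cell of the shifted grid lies in four subdomains and is disjoint from the others. For small $h$, a dimension count gives $z\ne0$ supported in this cell with $T_0z=0$. Then $Tz=4z$. □

## 6. The robustness of the preconditioner $P_{\rm W}$

The terms $e_i$ account for the Dirichlet conditions on the subdomain boundaries. The weights $\theta_i$ vanish there, and these terms are no longer needed.

**Theorem 6.1.** *Let Assumptions 2.1 and 2.2 hold, and define the norms (17) with $\nu(v)=\|v\|_c$. Then all conclusions of Theorem 4.8 hold for $P_{\rm W}K$ with $\Lambda$ replaced by $1$. In particular, Euclidean GMRES started from zero has preconditioned residuals satisfying*

$$\|r_m\|\le Ce^{-m/C}(\|y_d\|+\|f\|),$$

*where $C$ is independent of $\alpha$, $h$ and $H$, and depends on $\Omega_0$ only through $\kappa$.*

*Proof.* For $i\ge1$, now define $z_i=(y_i,p_i)\in Z_i$ by $k(z_i,v)=k(z,\theta_i\circ v)$ for $v\in Z_i$. Put $T_{\rm loc}z=\sum_i\theta_i\circ z_i$. Then $T=T_0+T_{\rm loc}$ has the matrix $P_{\rm W}K$, and again $\sum_i|z_i|^2=k(z,T_{\rm loc}z)$.

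Lemmas 4.1–4.3 remain available. By (12), estimate (21) holds and $\|v_0\|_Q\lesssim\|v_0\|_S$. So the coarse estimate of Lemma 4.6 holds with $\Lambda=1$. It remains to prove the bound on $T_{\rm loc}$ and Lemma 4.7. We first make two observations.

Define $\tilde P_i:V_h\to V_i$ by $a(\tilde P_iv,\phi)=a(v,\theta_i\circ\phi)$ for $\phi\in V_i$, and put $\tilde P=P_0+\sum_i\theta_i\circ\tilde P_i$. With $w=p-A^{-1}y$, we have

$$p_i=\tilde P_iw+A_i^{-1}y_i,\qquad\sum_i\|\tilde P_iv\|_H^2\lesssim\|v\|_*^2.\tag{33}$$

The inequality follows by testing $\|v\|_*$ with $\sum_i\theta_i\circ\tilde P_iv$. The operator $\tilde P$ is self-adjoint for $a$, and $a(\tilde Pv,v)=|P_0v|_1^2+\sum_i|\tilde P_iv|_1^2$. It is uniformly positive, because

$$|v|_1^2=|P_0v|_1^2+\sum_ia(\tilde P_iv,\theta_i\circ(v-P_0v))\lesssim a(\tilde Pv,v)^{1/2}|v|_1.$$

By (33), $\|(\tilde P-P_0)v\|\lesssim H^2\|v\|_*\le H|v|_1$. These are the properties used to prove the first part of (14), which therefore holds for $\tilde P$.

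Next, (8), (10) and the equation $a(y_i,\psi)+c(p_i,\psi)=g(\theta_i\circ\psi)$ give, for every $v\in V_h$,

$$a(\theta_i\circ y_i,v)=g(\theta_i^2\circ v)+O\big(|z_i|\,\|v\|_{L,\hat\Omega_i}\big).\tag{34}$$

*The bound on $T_{\rm loc}$.* Put $E=\sum_i|z_i|^2$. By (33) and (10), $\|\sum_i\theta_i\circ p_i\|_Q\lesssim\|z\|_X+E^{1/2}$. For $q\in V_h$, take $q_0$ from Lemma 4.3 and put $v_i=q-q_0+P_iq_0$. Since $\theta_i\circ y_i\in V_i$, we have $a(\theta_i\circ y_i,q)=a(\theta_i\circ y_i,v_i)$. By (16) and Lemma 4.2, $\sum_i\|v_i\|_{L,\hat\Omega_i}^2\lesssim\|q\|_Q^2$. Summing (34) with $v=v_i$ yields

$$\Big|a\Big(\sum_i\theta_i\circ y_i,q\Big)\Big|\lesssim(\|z\|_X+E^{1/2})\|q\|_Q.$$

As in Lemma 4.6, the identity $E=k(z,T_{\rm loc}z)$ now gives $\|T_{\rm loc}\|_X\lesssim1$.

*The resolvent.* We follow the proof of Lemma 4.7, with its notation. Step 1 holds with $\tilde P$ in place of $\sum_{i\ge0}P_i$, and with $\theta_i\circ A_i^{-1}y_i$ in place of $A_i^{-1}y_i$ in the equation for $w$ $(i\ge1)$. The bound $|Tz|\lesssim M$ follows from (29) and (10).

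In Step 2, the estimate of $g(q_0)$ is unchanged. For $v=q-q_0$, sum (34) over $i$ and add $t\,g(v)$. Since $\sum_i\theta_i^2=1$ and $ty+\sum_i\theta_i\circ y_i=b_y-y_0$, we get

$$s\,g(v)=a(b_y-y_0,v)+t\,c(p,v)+O(M\|v\|_L).$$

Hence $|g(v)|\lesssim M\|v\|_L\lesssim M\|q\|_Q$.

In Step 3, take $\hat p=\sum_i\theta_i\circ p_i$. Then

$$(y,\phi)-a(p,\phi)=\sum_i\big[(y_i,\theta_i\circ\phi)-a(p_i,\theta_i\circ\phi)\big]=-a(\hat p,\phi)+O(M\|\phi\|),$$

and the rest of that step is unchanged. It already gives $\|z\|_X\lesssim M$, so Step 4 is not needed. Step 5 is unchanged.

Thus Lemmas 4.6 and 4.7 hold with $\Lambda=1$, and the proof of Theorem 4.8 applies. □
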